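# Generic Identification of Causes of Effects along Mediator Chains with Markov Response Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Shingaki and Kuroki (2024) identified probabilities of causation for a binary treatment, mediator and outcome, using a three-valued proxy and a binary covariate. We study mediator chains without direct effects whose response types form a Markov chain. For one mediator, this is their assumption. Our identification results hold for almost every parameter value.

For binary chains with a proxy and a covariate, we give a complete classification. Under their exclusion restriction on the proxy, the model is identified unless there is one mediator, the proxy is binary, and the covariate has at most three values. If the treatment and the outcome may both affect the proxy, the model is identified if and only if there are at least three mediators.

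For $k$-valued chains, a binary proxy suffices, given at least $12k\ln k$ mediators and a covariate with at least $k^k$ values. With no proxy and no covariate, the response types away from the ends of a sufficiently long chain are still identified.

## 1 INTRODUCTION

Statistical causal inference distinguishes "effects of causes" from "causes of effects". The first asks what an intervention will bring about. The second asks whether an observed outcome is due to the treatment received, and is answered by probabilities of causation (PCs) (Pearl, 2009). PCs depend on the joint distribution of potential outcomes, which even a randomized experiment does not determine.

Tian and Pearl (2000) derived sharp bounds on PCs. Covariates and mediators can narrow these bounds (Mueller et al., 2022; Shu et al., 2026; Demuru et al., 2026). Dawid et al. (2022) studied binary mediator chains with mutually independent response types, and found that even infinitely many mediators do not in general identify the PC. Torgovitsky (2019) obtained sharp identified sets for the related problem of state dependence in panel data.

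Point identification has been obtained from monotonicity (Tian and Pearl, 2000; Hashimoto et al., 2026), from several trials sharing an invariant conditional law (Wu and Mao, 2025), and from proxies. Building on Kuroki and Pearl (2014), Shingaki and Kuroki (2021) used two proxies with at least four values each. The closest work is Shingaki and Kuroki (2024), who used a mediator, a binary covariate $W$ and a three-valued proxy $Z$. Given $W$ and the response type of the outcome, their proxy must be independent of the treatment, the mediator and the outcome.

We extend their model to chains with Markov response types and no direct effects. We prove the following for almost every parameter value.

(1) In their one-mediator model, a binary $Z$ suffices if and only if $W$ has at least four values. With two or more binary mediators, $Z$ and $W$ may both be binary (Theorem 1).

(2) In a binary chain, the treatment and the outcome may affect $Z$ arbitrarily if and only if there are at least three mediators (Theorem 2).

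(3) In a $k$-valued chain, a binary proxy affected in this way suffices if there are at least $12k\ln k$ mediators and $W$ has at least $k^k$ values (Theorem 3).

(4) Without $Z$ and $W$, a sufficiently long chain identifies the PCs among its interior variables. In the binary case, eight consecutive variables are enough (Theorem 4).

Shingaki and Kuroki (2024) use their two independence assumptions one after the other. We use them jointly. The Markov assumption imposes overidentifying restrictions, and along a chain these can replace the exclusion restrictions on the proxy.

Several of our tools are known. Hidden Markov models are identified up to a change of basis under rank conditions (Gilbert, 1959; see Allman et al., 2009, for generic identifiability). The linearization argument follows rigidity theory (Asimow and Roth, 1978). Adding one generic block to pass from finitely many solutions to one is familiar from matrix completion (Pimentel-Alarcón et al., 2016). Our main step is to show that the structure of response types leaves no nontrivial change of basis.

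## 2 PRELIMINARIES

Let $K=\{0,\dots,k-1\}$ with $k\ge2$. Consider $K$-valued variables

$$X=S_0\to S_1\to\cdots\to S_m\to S_L=Y,\qquad L=m+1,$$

where $X$ is the treatment, $Y$ is the outcome, and there are $m\ge1$ mediators. We assume consistency and no interference. We also assume no direct effects: earlier variables affect $S_t$ only through $S_{t-1}$.

The *response type* $V_t$ (Balke and Pearl, 1994) is the random map $K\to K$ that sends $s$ to the potential value of $S_t$ under $S_{t-1}=s$. Let $\mathcal V$ be the set of all $k^k$ such maps. Then

$$S_t=V_t(S_{t-1}),\qquad Y_x=V_L\circ\cdots\circ V_1(x).$$

For $k=2$, the labels $1,2,3,4$ denote the types $(v(0),v(1))=(0,0),(0,1),(1,0),(1,1)$. The probabilities of necessity, of sufficiency, and of necessity and sufficiency are

$$\mathrm{PN}=p(Y_0=0\mid X=1,Y=1),\quad \mathrm{PS}=p(Y_1=1\mid X=0,Y=0),\quad \mathrm{PNS}=p(Y_0=0,Y_1=1).$$

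The law of $(X,V_1,\dots,V_L)$ determines these quantities and their multi-valued analogues.

## 3 PROBLEM SETTING

We observe the chain, a covariate $W$ with $n$ values, and a proxy $Z$ with $d$ values. The law $\pi(w,x,v)=p(w,x,V_1=v)$ is unrestricted, so the treatment may be confounded.

**Condition 1 (Markov response types).** For $1\le t\le m$,
$$p(v_{t+1}\mid w,x,v_1,\dots,v_t)=M_t(v_{t+1},v_t).$$

**Condition 2 (excluded proxy).** $p(z\mid w,s_0,\dots,s_L,v_L)=q(z\mid v_L,w)$.

**Condition 3 (affected proxy).** $p(z\mid w,s_0,\dots,s_L,v_L)=q(z\mid v_L,w,x,y)$.

The column-stochastic matrices $M_t$ are unknown and may differ across $t$. **Model A** consists of Conditions 1 and 2. The larger **Model B** consists of Conditions 1 and 3. In Model B, $q$ is indexed only by those $y$ in the image of $v_L$.

For $k=2$ and $m=1$, Model A is the model of Shingaki and Kuroki (2024). Our Condition 1 is their Condition 5, and our Condition 2 is their Condition 2 given $W$.

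In each model, the parameter $\theta=(\pi,M_1,\dots,M_m,q)$ ranges over a compact product of simplices $\Theta$. The observed law $\Phi(\theta)$ is a polynomial in $\theta$. The model is *generically identifiable* if, for Lebesgue-almost every $\theta$,

$$\tilde\theta\in\Theta\ \text{ and }\ \Phi(\tilde\theta)=\Phi(\theta)\quad\Longrightarrow\quad\tilde\theta=\theta .$$

No rank or positivity condition is imposed on $\tilde\theta$. We say that *PNS is unidentified on an open set* if every $\theta$ in some nonempty open set shares its observed law with a parameter that has a different PNS.

## 4 IDENTIFICATION

We first classify binary chains under the exclusion restriction.

**Theorem 1.** *Let $k=2$, $m\ge1$ and $d,n\ge2$. Model A is generically identifiable if and only if*
$$(m,d,n)\notin\{(1,2,2),\,(1,2,3)\}.$$
*In these two cases, PNS is unidentified on an open set.*

The proof is in Supplementary Material A.3. The case $m=1$, $d\ge3$ is the generic form of the result of Shingaki and Kuroki (2024). The other cases are not covered by their theorems.

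Next, we allow the treatment and the outcome to affect the proxy.

**Theorem 2.** *Let $k=2$, $m\ge1$ and $d,n\ge2$. Model B is generically identifiable if and only if $m\ge3$. For $m\le2$, PNS is unidentified on an open set, however large $d$ and $n$ are.*

The proof is in Supplementary Material A.4. Table 1 summarizes the two theorems.

Table 1: Generic identifiability for $k=2$ and $d,n\ge2$.

| Mediators | Model A | Model B |
|---|---|---|
| $m=1$ | if and only if $d\ge3$ or $n\ge4$ | no |
| $m=2$ | yes | no |
| $m\ge3$ | yes | yes |

The proxy can remain binary when the chain is multi-valued.

**Theorem 3.** *Let $k\ge3$, $m\ge12k\ln k$, $n\ge k^k$ and $d\ge2$. Then Models A and B are generically identifiable.*

Finally, earlier and later variables of the chain can replace $W$ and $Z$. Put $\ell_2=3$, and $\ell_k=\lceil12k\ln k\rceil$ for $k\ge3$.

**Theorem 4.** *Assume Condition 1 with no covariate and no proxy, and let $L\ge\ell_k+2k$. For almost every $(\pi,M_1,\dots,M_{L-1})$, the law of $(S_0,\dots,S_L)$ determines the law of*
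$$(S_0,\dots,S_{k-1},V_k,\dots,V_{L-k}).$$

Theorems 3 and 4 are proved in Supplementary Materials A.5 and A.6. For $k=2$, observing $S_0,\dots,S_7$ thus generically identifies PN, PS and PNS of $S_a$ for $S_b$ whenever $1\le a<b\le5$. Estimation is treated in Supplementary Material B.

## 5 NUMERICAL EXAMPLES

We give two exact examples with $k=2$. Each consists of interior parameters $\theta^*$ and $\tilde\theta^*$ with the same observed law. Both examples are used in the proofs.

**Example 1 (Model A, $m=1$, $d=2$, $n=3$).** Let

$$M_1=\frac1{20}\begin{pmatrix}11&4&8&3\\6&10&2&6\\1&5&5&9\\2&1&5&2\end{pmatrix},\qquad
\tilde M_1=\frac1{80}\begin{pmatrix}40&15&37&12\\28&38&10&20\\4&24&16&36\\8&3&17&12\end{pmatrix}.$$

The initial laws are as follows.

| $(w,x)$ | $32\,\pi(w,x,\cdot)$ | $32\,\tilde\pi(w,x,\cdot)$ |
|---|---|---|
| $(w_1,0),(w_2,0)$ | $(1,1,1,1)$ | $(6,4,4,6)/5$ |
| $(w_1,1),(w_2,1)$ | $(1,1,1,1)$ | $(2,4,4,2)/3$ |
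| $(w_3,0)$ | $(2,1,2,3)$ | $(11,4,8,17)/5$ |
| $(w_3,1)$ | $(3,1,2,2)$ | $(7,4,8,5)/3$ |

Write $q_w$ for the row vector $q(z_1\mid\cdot,w)$. Let $100q_w$ equal $(20,20,80,80)$, $(20,80,20,80)$ and $(10,33,54,54)$ for $w_1$, $w_2$ and $w_3$. Let $\tilde q$ be the same, with $33$ replaced by $32$.

Under $\theta^*$, the vectors $640\,p(w,x,s,V_2=\cdot)$ are as follows.

| $(x,s)$ | $w_1$ and $w_2$ | $w_3$ |
|---|---|---|
| $(0,0)$ | $(15,16,6,3)$ | $(26,22,7,5)$ |
| $(1,0)$ | $(19,8,6,7)$ | $(49,22,13,16)$ |
| $(1,1)$ | $(7,16,14,3)$ | $(10,22,23,5)$ |
| $(0,1)$ | $(11,8,14,7)$ | $(25,22,37,16)$ |

Under $\tilde\theta^*$, the vectors for $w_1$ and $w_2$ are unchanged. Those for $w_3$ increase by $(-1,1,0,0)$ when $s=0$, and by $(0,-1,0,1)$ when $s=1$. Since $22\cdot33=23\cdot32-10=21\cdot32+54$, the observed laws agree.

PNS is $5/32$ under $\theta^*$ and $89/600$ under $\tilde\theta^*$. Conditionally on $W\ne w_3$, it is $3/16$ and $9/50$.

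**Example 2 (Model B, $m=2$, any $d$ and $n$).** In hundredths, let

$$M_1=\begin{pmatrix}85&69&75&74\\1&9&5&2\\4&12&10&4\\10&10&10&20\end{pmatrix},\qquad
\tilde M_1=\begin{pmatrix}83&75&80&76\\3&9&5&2\\4&6&5&2\\10&10&10&20\end{pmatrix},$$

$$M_2=\begin{pmatrix}80&58&83&69\\4&8&3&5\\6&24&4&6\\10&10&10&20\end{pmatrix},\qquad
\tilde M_2=\begin{pmatrix}78&70&85&72\\6&8&3&5\\6&12&2&3\\10&10&10&20\end{pmatrix}.$$

Let $(W,X)$ be uniform, and let $q=\tilde q=1/d$. Given $(w,x)$, the law of $V_1$ is $(7,1,1,1)/10$ under $\theta^*$. Under $\tilde\theta^*$, it is $(4,4,1,1)/10$ for $x=0$ and $(2,1,6,1)/10$ for $x=1$.

The observed laws agree, as verified in Supplementary Material A.4. PNS is $0.0027$ under $\theta^*$ and $0.004725$ under $\tilde\theta^*$. If the last step is deleted, so that $m=1$, the two values are $0.019$ and $0.04$.

## 6 DISCUSSION

Under Markov response types, additional mediators can substitute for categories of the proxy, for exclusion restrictions on it, and for the covariates themselves. This is compatible with Dawid et al. (2022). Their independent response types give matrices $M_t$ of rank one, which lie in our exceptional set. It is the dependence between successive response types that carries the information.

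The results have limitations. Condition 1 is a cross-world assumption, and direct effects are excluded. We do not describe the exceptional null set explicitly, and estimation may be unstable near it. Theorems 1 and 2 are sharp, but we do not claim that the bounds in Theorems 3 and 4 are.

## References

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37(6A):3099–3132.

Asimow, L. and Roth, B. (1978). The rigidity of graphs. *Transactions of the American Mathematical Society*, 245:279–289.

Balke, A. and Pearl, J. (1994). Counterfactual probabilities: Computational methods, bounds and applications. In *Proceedings of UAI*, pages 46–54.

Birch, M. W. (1964). A new proof of the Pearson–Fisher theorem. *Annals of Mathematical Statistics*, 35(2):817–824.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

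Dawid, P., Humphreys, M., and Musio, M. (2022). Bounding causes of effects with mediators. *Sociological Methods and Research*. arXiv:1907.00399.

Demuru, G., Musio, M., and Dawid, A. P. (2026). Bounding the probability of causation for general outcomes, with covariates and mediators. arXiv:2612.13511.

Gilbert, E. J. (1959). On the identifiability problem for functions of finite Markov chains. *Annals of Mathematical Statistics*, 30(3):688–697.

Hashimoto, N., Kawakami, Y., and Tian, J. (2026). Bounds and identification of joint probabilities of potential outcomes and observed variables under monotonicity assumptions. arXiv:2602.18762.

Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika*, 101(2):423–437.

Mueller, S., Li, A., and Pearl, J. (2022). Causes of effects: Learning individual responses from population data. In *Proceedings of IJCAI*.

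Pearl, J. (2009). *Causality: Models, Reasoning and Inference*. Cambridge University Press, 2nd edition.

Pimentel-Alarcón, D. L., Boston, N., and Nowak, R. D. (2016). A characterization of deterministic sampling patterns for low-rank matrix completion. *IEEE Journal of Selected Topics in Signal Processing*, 10(4):623–636.

Shingaki, R. and Kuroki, M. (2021). Identification and estimation of joint probabilities of potential outcomes in observational studies with covariate information. In *Advances in Neural Information Processing Systems*, 34:26475–26486.

Shingaki, R. and Kuroki, M. (2024). Identification and estimation of "causes of effects" using covariate-mediator information. In *Proceedings of AISTATS*, PMLR 238.

Shu, X., Lei, Z., and Li, A. (2026). General probabilities of causation with causal knowledge. arXiv:2608.12657.

Tian, J. and Pearl, J. (2000). Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 28:287–313.

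Torgovitsky, A. (2019). Nonparametric inference on state dependence in unemployment. *Econometrica*, 87(5):1475–1505.

Wu, P. and Mao, X. (2025). The promises of multiple experiments: Identifying joint distribution of potential outcomes. arXiv:2504.20470.

---

# Supplementary Material

## A PROOFS OF THEOREMS

We repeatedly use the fact that a nonzero polynomial vanishes only on a null set. We also use three facts on semialgebraic sets (Bochnak et al., 1998). A discrete semialgebraic set is finite. A semialgebraic map does not increase dimension. If its fibers are finite, it preserves dimension.

### A.1 Reduction to changes of basis

Let $e_v$ be the standard basis of $\mathbb R^{\mathcal V}$. Put
$$E_{ij}=\operatorname{span}\{e_v:v(i)=j\},\qquad E_j=\sum_iE_{ij},$$
and let $D_{ij}$ be the coordinate projection onto $E_{ij}$. Then

$$\bigcap_{i\in K}E_{i,v(i)}=\mathbb Re_v.\tag{A.1}$$

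A linear map is *mass-preserving* if it preserves the sum of the coordinates. Let $\mathcal M$ be the affine space of mass-preserving real matrices on $\mathbb R^{\mathcal V}$. Call a matrix *regular* if all its square submatrices are nonsingular. Each minor is nonzero at some permutation matrix, so almost every $M\in\mathcal M$ is regular.

A *history at step $t$* is $h=(w,s_0,\dots,s_{t-1})$. We write $i$ for its last entry, and put $\mu_h(v)=p(h,V_t=v)$. Condition 1 gives

$$\mu_{(h,j)}=M_tD_{ij}\mu_h.\tag{A.2}$$

A set of histories *spans* if, for all $i$ and $j$, the vectors $D_{ij}\mu_h$ with $h$ in the set and ending in $i$ span $E_{ij}$.

The *context* $c$ of a history is $w$ in Model A and $(w,x)$ in Model B. Let $Q^c_j:E_j\to\mathbb R^d$ send $e_v$ to the law $q$ of $Z$ given $V_L=v$, the context $c$, and $Y=j$. Define mass-preserving maps on $E_j$ by stacking:

$$F_j^{L,c}=Q_j^c,\qquad F_j^{t,c}=\big(F_l^{t+1,c}D_{jl}M_t\big)_{l\in K}.\tag{A.3}$$

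If $h$ has context $c$, then $F_j^{t,c}D_{ij}\mu_h$ is the vector of observed probabilities $p(h,S_t=j,s_{t+1},\dots,s_L,z)$. Summing over $z$ gives a map $F_j^t$ that does not depend on $c$.

Consider families $g=(G_j)_{j\in K}$ of linear maps $G_j:E_j\to E_j$ with $G_jE_{ij}\subseteq E_{ij}$ for all $i$. For such a family, put
$$H_i=\sum_jG_jD_{ij},\qquad\text{so that}\quad H_ie_v=G_{v(i)}e_v .$$
Call $g$ a *gauge* if every $G_j$ is invertible and mass-preserving. The gauges form a group $\Gamma$, and $g\mapsto H_i$ is a homomorphism.

Let $\mathfrak g$ be the vector space of families whose images have coordinate sum zero. Then $\Gamma$ is open in $\mathrm{id}+\mathfrak g$. The $H_i$ are block diagonal and determine $g$, so $\dim\mathfrak g\le k^{2k}$. By (A.1),

$$H_0=\cdots=H_{k-1}\quad\Longrightarrow\quad g=\mathrm{id}\ \text{ if }g\in\Gamma,\qquad g=0\ \text{ if }g\in\mathfrak g.\tag{A.4}$$

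For $k=2$, $G_j$ fixes the basis vector of the constant type with value $j$. It rescales the difference between that vector and each of $e_2$ and $e_3$. Hence $\dim\mathfrak g=4$.

**Lemma 1.** *Let $F_j$ and $\tilde F_j$ be mass-preserving on $E_j$, with every $F_j$ injective. Suppose that*
$$F_jD_{ij}\mu_h=\tilde F_jD_{ij}\tilde\mu_h$$
*for all $j$ and all $h$ in a spanning set. Then there is a gauge with $F_j=\tilde F_jG_j$, and $\tilde\mu_h=H_i\mu_h$ on that set.*

*Proof.* Spanning gives $F_jE_{ij}\subseteq\tilde F_jE_{ij}$. Since $F_j$ is injective, the dimensions force equality. Summing over $i$ gives $F_jE_j=\tilde F_jE_j$, so $\tilde F_j$ is injective. Take $G_j=\tilde F_j^{-1}F_j$. □

The next lemma is a geometric form of the argument of Shingaki and Kuroki (2024).

**Lemma 2.** *In Lemma 1, let $k=2$. Suppose that $F_j$ and $\tilde F_j$ are restrictions of maps $F$ and $\tilde F$ on $\mathbb R^4$, and that any three columns of $F$ are independent. Then $\tilde F=F$, and the gauge is the identity.*

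*Proof.* We have $\tilde Fe_v\in FE_{0,v(0)}\cap FE_{1,v(1)}$. Only three columns of $F$ are involved, so this intersection is $\mathbb RFe_v$. Mass preservation fixes the scalar. □

**Lemma 3.** *For almost every $\theta$, the following hold.*

*(a) If $n\ge k^{k-1}$, the set of all histories spans at every step.*

*(b) The histories with a fixed $w$ span at every step $t\ge k$. Those with a fixed $(w,x)$ span at every step $t\ge k+1$.*

*(c) $F^t_j$ is injective for $t\le L-k$.*

*Proof.* Suppose a set spans at step $t$ and $M_t$ is regular. Its extensions ending in $j$ give vectors that span $M_tE_j$, and $D_{jl}M_tE_j=E_{jl}$. So spanning passes to step $t+1$. This proves (a), since it holds at step 1 for almost every $\pi$.

The remaining claims are rank conditions, so one example suffices for each choice of indices. Let $P=(P_1,\dots,P_k)$ be uniform on $K^k$. The $k^2$ sets
$$\Big\{v:\sum_lv(l)\equiv i\ (\mathrm{mod}\ k),\ v(i)=j\Big\}$$
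partition $\mathcal V$, and each has $k^{k-2}$ elements. Hence, for $2\le t\le k$, there is a bijection $\tau_t:K^k\to\mathcal V$ with $\tau_t(P)(P_{t-1})=P_t$. For a given $x$, there is also a bijection $\tau_1$ with $\tau_1(P)(x)=P_1$. For given $i$ and $j$, choose a bijection $\tau$ that maps $\{P_k=i\}$ onto $\{v:v(i)=j\}$.

For fixed $(w,x)$, take $(V_1,\dots,V_{k+1})=(\tau_1(P),\dots,\tau_k(P),\tau(P))$. Then $(S_1,\dots,S_k)=P$. So the histories at step $k+1$ ending in $i$ give multiples of all the basis vectors of $E_{ij}$. For fixed $w$, the same holds at step $k$ if we take $X=P_1$ and $(V_1,\dots,V_k)=(\tau_2(P),\dots,\tau_k(P),\tau(P))$.

For (c), choose $\tau_1$ for $x=j$, let $P$ be a bijective function of $V_t$, and take $V_{t+l}=\tau_l(P)$. Given $S_t=j$, the sequence $(S_{t+1},\dots,S_{t+k})$ then determines $V_t$.

In each of these examples, the transitions are permutation matrices, so Condition 1 holds. □

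Let $\mathbf g=(g^1,\dots,g^{\ell+1})\in\Gamma^{\ell+1}$. We say that $\mathbf g$ *carries* $\mathbf M=(M_1,\dots,M_\ell)\in\mathcal M^\ell$ to $\tilde{\mathbf M}$ if

$$\tilde M_tG_j^t=H_j^{t+1}M_t\quad\text{on }E_j,\qquad\text{for all }t\text{ and }j.\tag{A.5}$$

We then write $\tilde{\mathbf M}=\mathbf g\cdot\mathbf M$, and call $\mathbf g$ *admissible* for $\mathbf M$. When $\ell=m$, we transform the rest of the parameter by

$$\tilde\mu_{(w,x)}=H^1_x\mu_{(w,x)},\qquad\tilde Q_j^c=Q_j^c(G_j^L)^{-1}.\tag{A.6}$$

By (A.2) and induction, $\tilde\mu_h=H^t_i\mu_h$ at every step $t$. Hence (A.5) and (A.6) preserve the observed law. The next lemma is the converse.

**Lemma 4.** *Let $d,n\ge2$. Assume one of the following:*

*(i) Model A with $k=2$ and $m\ge2$;*

*(ii) Model B with $k=2$ and $m\ge3$;*

*(iii) the hypotheses of Theorem 3.*

*For almost every $\theta$, every $\tilde\theta\in\Theta$ with the same observed law is given by (A.5) and (A.6) for some admissible $\mathbf g$. In case (i), $g^L=\mathrm{id}$.*

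*Proof. Step 1: a gauge common to all contexts.* Put $t_0=m$ if $k=2$, and $t_0=k+1$ otherwise. By Lemma 3(b), the histories with any fixed context span at step $t_0$.

The maps $F_j^{t_0,c}$ are injective. For $k\ge3$, this follows from Lemma 3(c). For $k=2$, it follows from (A.3), because $M_m$ is invertible and $Q_l^c$ is generically injective on each plane $E_{jl}$.

Lemma 1 therefore gives a gauge $g^c$ for each context $c$. Summing over $z$ gives
$$F_j^{t_0}=\tilde F_j^{t_0}G_j^c.$$
For $k\ge3$, $F_j^{t_0}$ is injective, so this equation determines $G_j^c$. For $k=2$, it determines both scale factors of $G_j^c$, provided that the three values $p(Y=1\mid S_m=j,V_m=v)$ are distinct. This holds generically. Hence $g^c$ does not depend on $c$.

*Step 2: pooling the contexts.* By Step 1,
$$F_j^{t_0,c}D_{ij}\mu_h=\tilde F_j^{t_0,c}D_{ij}\tilde\mu_h$$
for every $c$ and every $h$, even when $c$ is not the context of $h$. By (A.2) and (A.3), the same identity holds at every step $t$.

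Let $F_j^{t,*}$ be the stack of the maps $F_j^{t,c}$ over all contexts, divided by their number. The row space of $F_j^{L,*}$ contains the all-ones vector and at least $n(d-1)$ freely varying rows. Since $1+n(d-1)\ge\dim E_j$, this map is generically injective. By (A.3) and the invertibility of the $M_t$, every $F_j^{t,*}$ is injective.

*Step 3: gauges at all steps.* Lemmas 1 and 3(a) now give a gauge $g^t$ at every step, and (A.6) holds. By (A.2),
$$\tilde M_tG_j^tD_{ij}\mu_h=\tilde\mu_{(h,j)}=H_j^{t+1}M_tD_{ij}\mu_h.$$
Spanning then gives (A.5).

In case (i), the maps $F_j^{L,*}$ are restrictions of a single map, any three columns of which are generically independent. Lemma 2 gives $g^L=\mathrm{id}$. □

### A.2 Admissible sequences are generically trivial

For $a\ne b$, let $\mathcal V_{ab}$ be the set of types whose image contains both $a$ and $b$. Put $r=|\mathcal V_{ab}|$ and $\nu=k^k$. Then

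$$\frac r\nu=1-2\Big(1-\frac1k\Big)^k+\Big(1-\frac2k\Big)^k\ \ge\ \max\Big\{\frac13,\ \frac{2(k-1)}{k^2}\Big\}.\tag{A.7}$$

Indeed, for $k=2,3,4,5$, the ratio is $1/2$, $4/9$, $55/128$ and $264/625$. For $k\ge6$, it is at least $1-2/e+(2/3)^6>0.35$.

A sequence $\mathbf g$ is admissible for $\mathbf M$ exactly when

$$H_a^{t+1}M_t(G_a^t)^{-1}e_v=H_b^{t+1}M_t(G_b^t)^{-1}e_v\qquad\text{for all }t,\ a\ne b,\ v\in\mathcal V_{ab}.\tag{A.8}$$

The linearization of (A.8) at the identity, with unknowns $\dot g^t\in\mathfrak g$, is

$$(\dot H_a^{t+1}-\dot H_b^{t+1})M_te_v=M_t(\dot G_a^t-\dot G_b^t)e_v.\tag{A.9}$$

Call $\mathbf M$ *rigid* if (A.9) has only the zero solution. In that case, the identity is isolated among the admissible sequences.

**Lemma 5.** *Let $M_t$ be regular. In (A.8), $g^t=\mathrm{id}$ if and only if $g^{t+1}=\mathrm{id}$. In (A.9), $\dot g^t=0$ if and only if $\dot g^{t+1}=0$.*

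*Proof.* We treat (A.8). The argument for (A.9) is the same.

If $g^{t+1}=\mathrm{id}$, then $(G_a^t)^{-1}e_v$ is the same for all $a$ in the image of $v$. Apply (A.4) to $(g^t)^{-1}$.

If $g^t=\mathrm{id}$, then $JM_te_v=0$ for all $v\in\mathcal V_{ab}$, where $J=H_a^{t+1}-H_b^{t+1}$. Column $u'$ of $J$ vanishes if $u'(a)=u'(b)$. The entry $J(u,u')$ also vanishes unless $u'(a)=u(a)$ or $u'(b)=u(b)$. So each row of $J$ has at most $2(k-1)k^{k-2}$ nonzero entries, and this is at most $r$ by (A.7). Regularity forces every row to vanish. Now apply (A.4). □

**Lemma 6.** *There is a rigid sequence of length $\ell_k-1$. For $k=2$, the pair $(M_1,M_2)$ of Example 2 is rigid.*

*Proof for $k=2$.* We use the coordinates
$$(\dot G_0^t-\dot G_1^t)e_2=\xi_t(e_2-e_1)+\eta_t(e_4-e_1),\qquad(\dot G_0^t-\dot G_1^t)e_3=\xi'_t(e_3-e_1)+\eta'_t(e_4-e_1)$$
on $\mathfrak g$. The map $\dot H_0^t-\dot H_1^t$ sends $e_2$ to the first of these vectors, $e_3$ to minus the second, and $e_1$ and $e_4$ to zero. Rows 2 to 4 of (A.9) therefore read

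$$\begin{array}{lll}
8\xi_1+\eta_1=9\xi_2,&8\xi_1=-12\xi'_2,&10\eta_1=9\eta_2-12\eta'_2,\\
4\xi'_1+\eta'_1=5\xi_2,&6\xi'_1=-10\xi'_2,&10\eta'_1=5\eta_2-10\eta'_2,\\
4\xi_2+\eta_2=8\xi_3,&18\xi_2=-24\xi'_3,&10\eta_2=8\eta_3-24\eta'_3,\\
-\xi'_2+\eta'_2=3\xi_3,&-2\xi'_2=-4\xi'_3,&10\eta'_2=3\eta_3-4\eta'_3.
\end{array}$$

Put $\lambda=\xi_2+\frac43\xi'_2$. The first two lines give $\eta_1=9\lambda$ and $\eta'_1=5\lambda$, and then $\eta'_2=0$ and $\eta_2=10\lambda$. The last two lines give $\xi_2=-\frac23\xi'_2$ and $\xi_3=-\frac13\xi'_2$, so $\eta_2=0$. Thus $\lambda=\frac23\xi'_2=0$, and all the unknowns vanish.

*Proof for $k\ge3$.* We prepend regular matrices one at a time. Let $\mathcal K\subseteq\mathfrak g$ be the space of first entries of solutions of (A.9) for the current sequence, starting from $\mathcal K=\mathfrak g$. Put $\delta=\dim\mathcal K$. By Lemma 5, a solution is determined by any one of its entries. We show that a suitable new matrix reduces the dimension of the solution space to at most $5\delta/6$.

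For each $a\neq b$ and $v\in\mathcal V_{ab}$, fix $i$ and $i'$ with $v(i)=a$ and $v(i')=b$. Call $(v',v)$ *good* for $(a,b)$ if $v'(i)\ne a$ and $v'(i')\ne b$. By (A.7), and the value $r/\nu=4/9$ for $k=3$, the number of good pairs is
$$r(1-1/k)^2\nu\ge\nu^2/6.$$

We have $(\dot G_a-\dot G_b)e_v\in E_{ia}+E_{i'b}$. So if an element of $\mathcal K$ extends across a new invertible matrix $M$, it satisfies

$$\big[M^{-1}(\dot H_a-\dot H_b)M\big](v',v)=0\qquad\text{for all }a\ne b\text{ and all good }(v',v).\tag{A.10}$$

View the off-diagonal entries of the matrices $\dot H_a-\dot H_b$ as linear functionals on $\mathfrak g$. By the zero column sums and (A.4), their only common zero is $0$. Choose $\delta$ of them that are independent on $\mathcal K$.

Let $M$ be a uniformly random permutation matrix. Each chosen functional then appears among the constraints (A.10) with probability at least $1/6$. So, for some permutation matrix, (A.10) has rank at least $\delta/6$ on $\mathcal K$. By lower semicontinuity of rank, the same holds for a nearby regular $M\in\mathcal M$.

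After $\ell_k-1\ge11k\ln k$ steps, the dimension is at most $(5/6)^{11k\ln k}k^{2k}$. This is less than $1$, because $11\ln(6/5)>2$. □

**Lemma 7.** *Fix $g'\in\Gamma$ with $g'\ne\mathrm{id}$. For almost every $M\in\mathcal M$, no pair $(g,g')$ is admissible for $M$.*

*Proof.* By (A.4), $J=(H'_b)^{-1}H'_a\ne I$ for some $a\ne b$. If $(g,g')$ carries $M$ to $\tilde M$, then
$$H'_aME_{0a}=\tilde ME_{0a},\qquad H'_bME_{1b}=\tilde ME_{1b}.$$
Therefore
$$\dim(JME_{0a}+ME_{1b})\le\sigma,\qquad\sigma:=\dim(E_{0a}+E_{1b})=2k^{k-1}-k^{k-2}<\nu.$$
This is an algebraic condition on $M$, so it suffices to find one $M$ that violates it.

Choose $u$ with $Je_u\ne e_u$. These two vectors have sum one, so they are independent. Set $Me_{v_0}=e_u$ for some $v_0$ with $v_0(0)=a$ and $v_0(1)=b$.

There are $\sigma-1$ other types $v$ with $v(0)=a$ or $v(1)=b$. Each contributes the vector $Me_v$ if $v(1)=b$, and the vector $JMe_v$ otherwise. These contributions can be arbitrary vectors of sum one. Choose them to extend $\{e_u,Je_u\}$ to $\sigma+1$ independent vectors. □

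**Proposition 1.** *Let $\ell\ge\ell_k$. For almost every $\mathbf M\in\mathcal M^\ell$, the only admissible sequence is the identity.*

*Proof.* We first show that almost every sequence of length $\ell_k-1$ has finitely many admissible $\mathbf g$. By Lemma 6, the non-rigid sequences of this length form a proper algebraic set $B$.

The map $\mathbf g'\mapsto\mathbf g'\mathbf g^{-1}$ identifies the admissible sequences for $\mathbf M$ with those for $\mathbf g\cdot\mathbf M$. Hence an admissible $\mathbf g$ is isolated whenever $\mathbf g\cdot\mathbf M\notin B$. Consider the semialgebraic set
$$\mathcal R=\{(\mathbf M,\mathbf g):\ \mathbf g\text{ is admissible for }\mathbf M,\ \ \mathbf M\notin B,\ \ \mathbf g\cdot\mathbf M\in B\}.$$
The map $(\mathbf M,\mathbf g)\mapsto\mathbf g\cdot\mathbf M$ has discrete fibers on $\mathcal R$, since $\mathbf g^{-1}$ is isolated among the admissible sequences for $\mathbf g\cdot\mathbf M$. Thus $\dim\mathcal R\le\dim B$, and the projection of $\mathcal R$ to $\mathbf M$ is null.

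If $\mathbf M$ lies outside this projection and outside $B$, every admissible $\mathbf g$ is isolated. So there are only finitely many.

Now fix regular $M_2,\dots,M_{\ell_k}$ with finitely many admissible sequences. By Lemma 5, each nontrivial one has $g^2\ne\mathrm{id}$. By Lemma 7, almost every $M_1$ excludes all of these. Fubini's theorem and Lemma 5 now give the result for every $\ell\ge\ell_k$. □

### A.3 Proof of Theorem 1

**Case $m\ge2$.** Lemma 4(i) gives an admissible sequence with $g^L=\mathrm{id}$. By Lemma 5, every $g^t$ is the identity, so $\tilde\theta=\theta$.

In the remaining cases, $m=1$. Write $M=M_1$ and $\mathbf m_v=Me_v$.

**Case $d\ge3$.** Apply Lemma 2 at step 2 for each fixed $w$, using Lemma 3(b). This gives $\tilde q=q$ and $\tilde\mu_{(w,x,s)}=\mu_{(w,x,s)}$. By (A.2), Lemma 2 now applies at step 1 with $F=M$. It gives $\tilde M=M$ and $\tilde\pi=\pi$.

For $d=2$, let $\Pi_s\mu$ be the pair of coordinate sums of $D_{s0}\mu$ and $D_{s1}\mu$. The observed law consists of the quantities $\Pi_s\mu_{(w,x,s)}$ and $q_wD_{sy}\mu_{(w,x,s)}$.

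**Case $d=2$, $n=3$.** The parameter space and the observed simplex both have dimension $47$. We show that the Jacobian of $\Phi$ is nonsingular at the point $\theta^*$ of Example 1.

Suppose that a tangent vector leaves the observed law unchanged to first order. Then, for $\mu=\mu_{(w,x,s)}$,

$$\Pi_s\dot\mu=0,\qquad q_wD_{sy}\dot\mu+\dot q_wD_{sy}\mu=0.\tag{A.11}$$

Index each cell $(x,s)$ by the two types it contains, $a\in\{1,4\}$ and $b\in\{2,3\}$. Put $T_{ab}=\operatorname{span}(\mathbf m_a,\mathbf m_b)$. Then
$$\dot\mu\equiv\pi(w,x,a)\,\dot{\mathbf m}_a+\pi(w,x,b)\,\dot{\mathbf m}_b\pmod{T_{ab}}.$$
In the example, $M$ is invertible and $\Pi_s$ is injective on $T_{ab}$.

*The values $w_1$ and $w_2$.* These have the same $\pi$, and hence the same $\mu$. Their vectors $\dot\mu$ differ by an element of $T_{ab}\cap\ker\Pi_s=\{0\}$, so they agree.

The points $\mathbf q_u=(q_{w_1}(u),q_{w_2}(u))$ are the corners of a square. For the two types $u,u'$ with $u(s)=u'(s)=y$, (A.11) gives
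$$\mu(u)\dot{\mathbf q}_u+\mu(u')\dot{\mathbf q}_{u'}=-\dot\mu(u)(\mathbf q_u-\mathbf q_{u'}).$$
By the table in Example 1, the two values of $x$ give independent pairs $(\mu(u),\mu(u'))$. So $\dot{\mathbf q}_u$ is parallel to both sides of the square that meet at $\mathbf q_u$, and must vanish. It follows that $\dot\mu=0$ for $w_1$ and $w_2$. Hence $\dot{\mathbf m}_a+\dot{\mathbf m}_b\in T_{ab}$.

*The value $w_3$.* Put $R_{ab}=32\dot\mu$. Here $32\pi(w_3,x,a)=32\pi(w_3,x,b)+1$. Since $R_{ab}$, $\dot{\mathbf m}_a$ and $\dot{\mathbf m}_b$ have sum zero,

$$R_{ab}\equiv\dot{\mathbf m}_a\equiv-\dot{\mathbf m}_b\pmod{\mathbb R(\mathbf m_a-\mathbf m_b)}.\tag{A.12}$$

The first equation in (A.11) lets us write
$$R_{1b}=\phi_b(e_2-e_1)+\gamma_b(e_4-e_3),\qquad R_{4b}=\phi'_b(e_4-e_2)+\gamma'_b(e_3-e_1).$$
With $\zeta=5\dot q_{w_3}$, the second equation in (A.11) becomes

$$\begin{array}{ll}
23\phi_2+26\zeta_1+22\zeta_2=0,&23\phi_3+49\zeta_1+22\zeta_2=0,\\
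7\zeta_3+5\zeta_4=0,&13\zeta_3+16\zeta_4=0,\\
44\gamma'_2+10\zeta_1+23\zeta_3=0,&44\gamma'_3+25\zeta_1+37\zeta_3=0,\\
21\phi'_2+22\zeta_2+5\zeta_4=0,&21\phi'_3+22\zeta_2+16\zeta_4=0.
\end{array}$$

Thus $\zeta_3=\zeta_4=0$ and $\phi'_2=\phi'_3=-22\zeta_2/21$. We now use (A.12) three times.

First, $R_{42}-R_{43}=(\gamma'_2-\gamma'_3)(e_3-e_1)$ lies in $\operatorname{span}(\mathbf m_2-\mathbf m_4,\mathbf m_3-\mathbf m_4)$. But $e_3-e_1$ is proportional to $\mathbf m_4-\mathbf m_1$, which is outside this plane. So $\gamma'_2=\gamma'_3$. This gives $\zeta_1=\gamma'_2=\gamma'_3=0$ and $\phi_2=\phi_3=-22\zeta_2/23$.

Second, $R_{12}-R_{13}=(\gamma_2-\gamma_3)(e_4-e_3)$ lies in the span of $20(\mathbf m_2-\mathbf m_1)=(-7,4,4,-1)$ and $20(\mathbf m_3-\mathbf m_1)=(-3,-4,4,3)$. The first two coordinates show that $\gamma_2=\gamma_3$.

Third, the common vector $R_{12}-R_{42}=R_{13}-R_{43}$ lies in $\operatorname{span}(\mathbf m_1-\mathbf m_b,\mathbf m_4-\mathbf m_b)$ for both $b=2$ and $b=3$. It is therefore proportional to $\mathbf m_4-\mathbf m_1$, and so to $e_3-e_1$. Its second and fourth coordinates give $\phi_2+\phi'_2=0$ and $\gamma_2=\phi'_2$. Hence $\zeta_2=0$, and every $R_{ab}$ vanishes.

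By (A.12), each $\dot{\mathbf m}_v$ is now parallel to two independent vectors. So $\dot M=0$, and then $\dot\pi=0$. The Jacobian is therefore nonsingular.

By the inverse function theorem, every parameter near $\tilde\theta^*$ has the same observed law as a parameter near $\theta^*$. By continuity, their PNS values differ. So PNS is unidentified on an open set.

**Case $d=2$, $n=2$.** Condition the preceding pairs of parameters on $W\ne w_3$. This operation is an open map and preserves equality of observed laws. The conditional PNS values in Example 1 differ, so the same conclusion follows.

**Case $d=2$, $n\ge4$.** First consider $n=3$ again. There, $\Phi$ is a polynomial map between spaces of equal dimension whose Jacobian determinant is not identically zero. So images and preimages of null sets are null. Hence, for almost every $\theta$, every $\tilde\theta$ in the compact fiber of $\theta$ has a nonsingular Jacobian and has $\Pi_s$ injective on each $\tilde ME_{xs}$. In particular, the fiber is finite.

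For $n\ge4$, fix such a parameter for the conditional law given $W\in\{w_1,w_2,w_3\}$, with $M$ invertible. Any competing $\tilde M$ belongs to a finite list that depends only on this conditional parameter.

Take $\tilde M\ne M$ from the list. By (A.1), $\tilde ME_{xs}\ne ME_{xs}$ for some $(x,s)$. So, for almost every $\pi(w_4,\cdot,\cdot)$, the vector $\mu_{xs}:=\mu_{(w_4,x,s)}$ lies outside $\tilde ME_{xs}$ for this cell. By Lemma 3(b), we may also assume that the histories with $W=w_4$ span at step 2.

In every cell, the competing vector $\tilde\mu_{xs}$ is the unique element of $\tilde ME_{xs}$ with $\Pi_s\tilde\mu_{xs}=\Pi_s\mu_{xs}$. It does not depend on $q_{w_4}$. Define the linear space of row vectors
$$\Lambda=\{f:\ \text{some }\tilde f\text{ satisfies }fD_{sy}\mu_{xs}=\tilde fD_{sy}\tilde\mu_{xs}\text{ for all }x,s,y\}.$$
The all-ones vector lies in $\Lambda$, with $\tilde f=f$.

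Suppose that $\Lambda=\mathbb R^4$. Then there is a mass-preserving $\tilde F$ that satisfies the hypotheses of Lemma 2 with $F=I$. This gives $\tilde\mu_{xs}=\mu_{xs}$ in every cell, a contradiction. So $\Lambda$ is a proper subspace. A competitor with matrix $\tilde M$ requires $q_{w_4}\in\Lambda$, which fails for almost every $q_{w_4}$.

By Fubini's theorem, for almost every $\theta$, every competitor has $\tilde M=M$. The injectivity of $\Pi_s$ on $ME_{xs}$ then gives $\tilde\mu_{(w,x,s)}=\mu_{(w,x,s)}$ for all $w$. Hence $\tilde\pi=\pi$, and $\tilde q=q$ by Lemma 3(b). □

### A.4 Proof of Theorem 2

For $m\ge3$, combine Lemma 4(ii) with Proposition 1.

For $m=2$, define gauges $\mathbf g^*$ by $G_1^t=I$ and
$$G_0^t(e_2-e_1)=\alpha_t(e_2-e_1),\qquad G_0^t(e_3-e_1)=\alpha'_t(e_3-e_1),$$
where $(\alpha_t,\alpha'_t)$ equals $(4,6)$, $(3,\frac12)$ and $(\frac32,\frac12)$ for $t=1,2,3$. Then $H_0^t$ multiplies coordinate 2 by $\alpha_t$, and $H_1^t$ multiplies coordinate 3 by $\alpha'_t$. Both adjust coordinate 1 to preserve the sum.

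Substitution shows that the two parameters of Example 2 satisfy (A.5) and (A.6) with these gauges. So they have the same observed law.

For $k=2$ and two matrices, (A.8) consists of 12 scalar equations in 12 gauge coordinates. The system for $\tilde{\mathbf M}^*$ at $\mathbf g(\mathbf g^*)^{-1}$ is identical to the system for $\mathbf M^*$ at $\mathbf g$. By Lemma 6, its Jacobian at $(\mathbf g^*)^{-1}$ is nonsingular.

By the implicit function theorem, every pair of matrices near $\tilde{\mathbf M}^*$ has an admissible sequence near $(\mathbf g^*)^{-1}$. Applying (A.5) and (A.6), every parameter near $\tilde\theta^*$ has the same observed law as a parameter near $\theta^*$. That parameter lies in $\Theta$, because $\theta^*$ is interior. By continuity, the PNS values differ.

For $m=1$, use the same construction with only the first matrix and the first two gauges. □

### A.5 Proof of Theorem 3

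Since $m$ is an integer, $m\ge\ell_k$. By Lemma 4(iii), every competitor arises from an admissible sequence. By Proposition 1, this sequence is the identity for almost every $\theta$. Hence $\tilde\theta=\theta$. □

### A.6 Proof of Theorem 4

Take $n=1$. By Lemma 3(b) and (c), Lemma 1 applies to the maps $F_j^t$ at every step $k\le t\le L-k$. As in Step 3 of Lemma 4, the resulting gauges carry $(M_k,\dots,M_{L-k-1})$ to the competing matrices.

This sequence has length $L-2k\ge\ell_k$, so Proposition 1 shows that all the gauges are the identity. Therefore these matrices, and the vectors $\mu_h$ at step $k$, are determined. By Condition 1, they determine the law of $(S_0,\dots,S_{k-1},V_k,\dots,V_{L-k})$. □

## B ESTIMATION

**Corollary 1.** *Consider any generically identifiable case of Theorems 1–3, and an independent sample of size $N$. For almost every $\theta$, the maximum likelihood estimator over $\Theta$ satisfies*
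$$\sqrt N(\hat\theta-\theta)\ \xrightarrow{d}\ \mathcal N\big(0,I(\theta)^{-1}\big),$$
*where $I(\theta)$ is the Fisher information in free coordinates. The plug-in estimators of the PCs are consistent and asymptotically normal.*

*Proof.* Birch (1964) proved this limit for a multinomial model under the following conditions:

- $\theta$ is interior and all cell probabilities are positive;
- $\Phi$ is differentiable at $\theta$, with a Jacobian of full column rank;
- $\Phi(\theta')\to\Phi(\theta)$ implies $\theta'\to\theta$.

The first condition holds almost everywhere. If the Jacobian were rank deficient everywhere, the constant rank theorem would give an open set of unidentified parameters. So some maximal minor is a nonzero polynomial, and the second condition holds almost everywhere. The third follows from identification at $\theta$ and the compactness of $\Theta$.

The PCs are smooth functions of $\theta$ on the interior of $\Theta$, so the delta method completes the proof. □
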